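# KERNEL RANDOM MATRICES OF CONCENTRATED DATA: A SHORT PROOF OF THE SPIKED EQUIVALENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seddik, Tamaazousti and Couillet stated that a centered distance kernel matrix, built from a mixture of concentrated vectors, is close in operator norm to an explicit spiked random matrix. In their setting the dimension is proportional to the sample size $n$, the classes are weakly separated, and the kernel function is locally $C^3$. This note gives a short, self-contained proof in the same setting. The error is of order $\sqrt{\log n/n}$, in place of $n^{-1/2+\gamma}\log(n)^\gamma$, and a Gaussian example shows that this order is attained. The only delicate term is the entrywise square of a Gram matrix. Once clipped, it is a function of the data with a small Lipschitz constant, so the union bound that controls the data matrix controls it as well.

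***Index Terms***— Kernel matrices, concentration of measure, spiked models, Hadamard products.

## 1. INTRODUCTION

Spectral clustering of $n$ vectors in $\mathbb R^p$ relies on the eigenvectors of a kernel matrix with entries $K_{ij}=f(\|\mathbf x_i-\mathbf x_j\|^2/p)$. When $p$ and $n$ are comparable and the classes are hard to separate, the normalized distances gather around a single value, at which $f$ can be expanded. El Karoui [2] introduced this approach, and Couillet and Benaych-Georges [3] developed it for Gaussian mixtures. Seddik, Tamaazousti and Couillet [1, Thm 1] stated its extension to mixtures of concentrated vectors, which include Lipschitz images of Gaussian vectors. Their conference paper contains no proof, and we have not had access to a longer version.

In such an expansion, the linear term is kept and the cubic remainder is small in Frobenius norm. The difficulty is the matrix $\mathbf H$ of squared inner products between distinct centered and normalized data, because $\mathbf H-\mathbb E\mathbf H$ is not small in Frobenius norm. In [2] it is treated by a case analysis of the trace of a fourth power, for linear images of vectors with independent entries. The simplest general alternative we know is that of Kaushik, Romberg and Muthukumar [4], for identically distributed data. It combines decoupling of U-statistics, the non-commutative Khintchine inequality and an estimate of an auxiliary correlation kernel. Fernandez and Zhu [5] give a variant based on the matrix Chernoff inequality.

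This note proves the theorem of [1] without trace expansions, decoupling, matrix concentration inequalities or the Hanson–Wright inequality. The inner products are at most of order $\varepsilon=\sqrt{\log n/n}$, and on that range squaring is $\mathcal O(\varepsilon)$-Lipschitz. The concentration hypothesis and a net then give $\|\mathbf H-\mathbb E\mathbf H\|=\mathcal O(\varepsilon)$ directly.

The ingredients have precedents. The closest are due to Deshpande and Montanari [6] and Fan and Montanari [7], who bound kernel matrices of Gaussian data using nets and concentration on a set where gradients are controlled. See also [8] for smooth functions of Gaussian sample covariances. Amini and Razaee [9] apply concentration to globally Lipschitz kernels. Louart and Couillet [10] develop concentration for locally Lipschitz maps and products, with the resulting norm bounds. Our contribution is to apply this principle to the clipped quadratic term, where one plain net suffices, and to reduce the rest of the theorem to an exact identity.

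*Notation*: We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|\xi|_r=(\mathbb E|\xi|^r)^{1/r}$. Lipschitz constants on matrix spaces refer to $\|\cdot\|_F$. The matrix $\mathbf X^\circ$ is $\mathbf X$ with its diagonal set to zero. We put $\mathbf P=\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n^\intercal$ and write $\mathbf X\simeq\mathbf Y$ when $\mathbf{PXP}=\mathbf{PYP}$. Thus $\{v_i+v'_j\}_{i,j}\simeq\mathbf 0$ for all vectors $\mathbf v,\mathbf v'$. The positive constants $C,c$ do not depend on $n$ and may change from line to line. Throughout, $\varepsilon=\sqrt{\log n/n}$.

## 2. MODEL SETTING AND ASSUMPTIONS

We use the model of [1]. The vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ are independent and fall into a fixed number $k$ of classes. Class $\ell$ contains $n_\ell$ vectors with a common law, of mean $\mathbf m_\ell$ and covariance $\mathbf C_\ell$. These vectors form the columns of $\mathbf X_\ell\in\mathbb R^{p\times n_\ell}$. For some $q\ge2$, every class $\ell$ and every real 1-Lipschitz function $\varphi$,

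$$\mathbb P\{|\varphi(\mathbf X_\ell)-\mathbb E\varphi(\mathbf X_\ell)|\ge t\}\le Ce^{-ct^q},\qquad t>0.\tag{1}$$

Since $t^q\ge t^2-1$, we may take $q=2$. Set $c_\ell=n_\ell/n$ and

$$\mathbf m=\sum_\ell c_\ell\mathbf m_\ell,\quad \mathbf C=\sum_\ell c_\ell\mathbf C_\ell,\quad \bar{\mathbf m}_\ell=\mathbf m_\ell-\mathbf m,\quad \bar{\mathbf C}_\ell=\mathbf C_\ell-\mathbf C,$$

$$t_\ell=\frac{\operatorname{tr}\bar{\mathbf C}_\ell}{\sqrt p},\qquad \tau=\frac2p\operatorname{tr}\mathbf C.$$

Only the following parts of the assumptions of [1] are needed.

**Assumption 1** (Growth rate)**.** *We have $c\le p/n\le C$ and, for every $\ell$, $\|\bar{\mathbf m}_\ell\|\le C$ and $|t_\ell|\le C$.*

In [1] the bound on $t_\ell$ is one-sided. It implies ours because $\sum_\ell c_\ell t_\ell=0$ and the $c_\ell$ are there bounded below.

**Assumption 2** (Kernel function)**.** *The function $f:\mathbb R_+\to\mathbb R$ is $C^3$ in a neighborhood of the values of $\tau$.*

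The sequence $\tau=\tau_n$ is bounded, as the proof of Lemma 1 shows, and the neighborhood is understood to include its limit points. Hence $|f''|,|f'''|\le C$ on $\mathbb R_+\cap[\tau-\eta,\tau+\eta]$ for a fixed $\eta>0$.

From now on, $a$ and $b$ denote the classes of the indices $i$ and $j$. Define

$$\mathbf z_i=\frac{\mathbf x_i-\mathbf m_a}{\sqrt p},\qquad \mathbf Z=[\mathbf z_1,\dots,\mathbf z_n],\qquad \psi_i=\|\mathbf z_i\|^2-\frac1p\operatorname{tr}\mathbf C_a .$$

**Remark 1.** *The definition of $\mathbf z_i$ in [1] is printed with $\bar{\mathbf m}_a$ in place of $\mathbf m_a$. The identity $\mathbb E\|\mathbf z_i\|^2=\frac1p\operatorname{tr}\mathbf C_a$, also stated there, then forces $\mathbf m=\mathbf 0$, in which case the two definitions agree. The definition above allows any $\mathbf m$.*

Hypothesis (1) passes from the classes to the whole matrix. For every real $L$-Lipschitz function $\varphi$, every $s>0$ and every $r\ge1$,

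$$\mathbb P\{|\varphi(\mathbf Z)-\mathbb E\varphi(\mathbf Z)|> Ls\}\le Ce^{-cns^2},\qquad |\varphi(\mathbf Z)-\mathbb E\varphi(\mathbf Z)|_r\le CL\sqrt{r/n}.\tag{2}$$

To see this, reveal $\mathbf X_1,\dots,\mathbf X_k$ in turn and write $\varphi(\mathbf Z)-\mathbb E\varphi(\mathbf Z)$ as a sum of $k$ martingale increments. Given the earlier classes, the $\ell$-th increment is a centered $L/\sqrt p$-Lipschitz function of $\mathbf X_\ell$. Applying (1) with $t=s\sqrt p/k$ gives the tail bound, and integrating it gives the moment bound.

## 3. MAIN RESULTS

We begin with the size of the individual entries. In the three lemmas, $n$ is large. Put

$$u_i=\|\mathbf z_i\|^2-\frac\tau2=\psi_i+\frac{t_a}{\sqrt p},\qquad g_{ij}=\mathbf z_i^\intercal\mathbf z_j,\qquad w_{ij}=u_i+u_j-2g_{ij},$$

$$\beta_{ij}=2(\mathbf m_a-\mathbf m_b)^\intercal(\mathbf z_i-\mathbf z_j)+\frac{\|\mathbf m_a-\mathbf m_b\|^2}{\sqrt p}.$$

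Expanding the squared distance gives, for all $i,j$ including $i=j$,

$$s_{ij}\equiv\frac1p\|\mathbf x_i-\mathbf x_j\|^2-\tau=w_{ij}+\frac{\beta_{ij}}{\sqrt p}.\tag{3}$$

All these terms are controlled by the single quantity

$$\xi_{ij}=|u_i|+|u_j|+|g_{ij}|+|\beta_{ij}|+p^{-1/2}.$$

**Lemma 1** (Entries)**.** *Under (1) and Assumption 1, $\|\mathbf C_\ell\|\le C$ for all $\ell$, and $|\xi_{ij}|_r\le C\sqrt{r/n}$ for $i\ne j$ and $1\le r\le n$.*

*Proof.* By (2), $|\mathbf v^\intercal\mathbf z_i|_r\le C\|\mathbf v\|\sqrt{r/n}$ for every fixed $\mathbf v$. This bounds $\beta_{ij}$. With $r=2$ it gives $\|\mathbf C_\ell\|\le C$, and hence $\rho\equiv\mathbb E\|\mathbf z_i\|\le C$.

By (2) again, $\big|\|\mathbf z_i\|-\rho\big|_{2r}\le C\sqrt{r/n}$, so $\big|\|\mathbf z_i\|\big|_{2r}\le C$ for every $i$. Conditioning on $\mathbf z_j$ and taking $\mathbf v=\mathbf z_j$ therefore gives $|g_{ij}|_r\le C\sqrt{r/n}$.

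Finally, $\psi_i$ is the centered version of $\|\mathbf z_i\|^2-\rho^2$. By Cauchy–Schwarz,

$$|\psi_i|_r\le2\,\big|\|\mathbf z_i\|-\rho\big|_{2r}\,\big|\|\mathbf z_i\|+\rho\big|_{2r}\le C\sqrt{r/n}.$$

Since $|t_a|\le C$, the same bound holds for $u_i$. ∎

To pass to operator norms we use the usual net argument.

**Lemma 2** (Lipschitz matrices)**.** *Assume (1) and Assumption 1. Let $\Psi:\mathbb R^{p\times n}\to\mathbb R^{d\times n}$ be $L$-Lipschitz, with $d\in\{p,n\}$. Then $\|\Psi(\mathbf Z)-\mathbb E\Psi(\mathbf Z)\|\le CL$ with probability at least $1-Ce^{-n}$.*

*Proof.* The unit spheres of $\mathbb R^d$ and $\mathbb R^n$ have $\frac14$-nets with at most $9^d$ and $9^n$ points. Every matrix $\mathbf Y$ satisfies $\|\mathbf Y\|\le2\max\mathbf v^\intercal\mathbf Y\mathbf v'$, where the maximum is over these nets [11, Secs. 4.2, 4.4]. Each function $\mathbf v^\intercal\Psi(\cdot)\mathbf v'$ is $L$-Lipschitz. By (2), the norm in question exceeds $2Ls$ with probability at most $9^{d+n}Ce^{-cns^2}$. Take $s$ to be a large constant. ∎

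Apply Lemma 2 to the identity map, recalling that $\mathbb E\mathbf Z=\mathbf 0$. Apply also Lemma 1 with $r=\log n$, for which Markov's inequality gives $\mathbb P\{\xi_{ij}>e^4|\xi_{ij}|_r\}\le n^{-4}$. For a large constant $\kappa$, the event

$$\Omega=\Big\{\|\mathbf Z\|\le\kappa,\ \max_{i\ne j}\xi_{ij}\le\kappa\varepsilon\Big\}\quad\text{therefore satisfies}\quad\mathbb P(\Omega^c)\le Cn^{-2}.\tag{4}$$

A second application of Lemma 2 handles the quadratic term $\mathbf H=\{g_{ij}^2\}^\circ$.

**Lemma 3** (Entrywise square)**.** *Under (1) and Assumption 1, $\|\mathbf H-\mathbb E\mathbf H\|\le C\varepsilon$ with probability at least $1-Cn^{-2}$.*

*Proof.* Let $\Pi$ be the nearest-point projection, in Frobenius norm, onto the closed convex set $\{\mathbf Y:\|\mathbf Y\|\le\kappa\}$. Let $h(x)=\min(x^2,\kappa^2\varepsilon^2)$ act entrywise, and define

$$\Psi(\mathbf Y)=h\big(\Pi(\mathbf Y)^\intercal\,\Pi(\mathbf Y)\big)^\circ .$$

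The projection is 1-Lipschitz, the map $\mathbf Y\mapsto\mathbf Y^\intercal\mathbf Y$ is $2\kappa$-Lipschitz on its range, and $h$ is $2\kappa\varepsilon$-Lipschitz. So $\Psi$ is $4\kappa^2\varepsilon$-Lipschitz. By Lemma 2, $\|\Psi(\mathbf Z)-\mathbb E\Psi(\mathbf Z)\|\le C\varepsilon$ with probability at least $1-Ce^{-n}$.

On $\Omega$ we have $\Psi(\mathbf Z)=\mathbf H$, so it remains to compare the means. For $i\ne j$, Cauchy–Schwarz, Lemma 1 and (4) give

$$|\mathbb E\Psi(\mathbf Z)_{ij}-\mathbb EH_{ij}|\le\mathbb E\big[(\kappa^2\varepsilon^2+g_{ij}^2)1_{\Omega^c}\big]\le C\varepsilon^2/n.$$

Both diagonals vanish, so $\|\mathbb E\Psi(\mathbf Z)-\mathbb E\mathbf H\|_F\le C\varepsilon^2$. ∎

We now recall the equivalent proposed in [1]. Write $f'=f'(\tau)$, $f''=f''(\tau)$ and $F(\tau)=f(0)-f(\tau)+\tau f'$. Let $\mathbf J\in\{0,1\}^{n\times k}$ be the class membership matrix. Let $\mathbf t=(t_\ell)$, $\boldsymbol\psi=(\psi_i)$, $\mathbf M=[\bar{\mathbf m}_1,\dots,\bar{\mathbf m}_k]$, and

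$$T_{ab}=\frac{\operatorname{tr}\bar{\mathbf C}_a\bar{\mathbf C}_b}{p},\qquad \Xi_{ab}=\frac{\|\bar{\mathbf m}_a\|^2+\|\bar{\mathbf m}_b\|^2}{2},\qquad \Phi_{i\ell}=\mathbf z_i^\intercal(\bar{\mathbf m}_\ell-\bar{\mathbf m}_a).$$

With $\theta=-f''/(2f')$, set

$$\mathbf U=\Big[\frac{\mathbf{PJ}}{\sqrt p},\ \mathbf{P\Phi},\ \mathbf P\boldsymbol\psi\Big],\qquad
\mathbf A=\begin{bmatrix}\mathbf M^\intercal\mathbf M-\mathbf\Xi+\theta(\mathbf{tt}^\intercal+2\mathbf T)&\mathbf I_k&\theta\mathbf t\\ \mathbf I_k&\mathbf 0&\mathbf 0\\ \theta\mathbf t^\intercal&\mathbf 0&\theta\end{bmatrix},$$

$$\hat{\mathbf K}=-2f'\big[\mathbf{PZ}^\intercal\mathbf{ZP}+\mathbf{UAU}^\intercal\big]+F(\tau)\mathbf P .$$

When $f'=0$, the product $-2f'\theta$ is read as $f''$.

**Theorem 1** (Spiked equivalent)**.** *Let (1) and Assumptions 1 and 2 hold, and let $\mathbf K=\{f(\|\mathbf x_i-\mathbf x_j\|^2/p)\}_{i,j=1}^n$. For each $\delta>0$ there is a constant $C_\delta$ such that, for every $n\ge3$, with probability at least $1-\delta$,*

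$$\|\mathbf{PKP}-\hat{\mathbf K}\|\le C_\delta\sqrt{\frac{\log n}{n}}.$$

*In particular, for every $\gamma>0$ and all $n\ge n_0(\gamma)$, the bound $C_\delta\,n^{-1/2+\gamma}\log(n)^\gamma$ of [1] holds with the same $C_\delta$ and the same probability.*

*Proof.* Enlarging $C_\delta$ covers finitely many values of $n$, so let $n$ be large. We compute the error exactly and then bound it.

*The identity.* Let $\mathbf S=\{s_{ij}\}$, $\mathbf W=\{w_{ij}^2\}^\circ$ and $\mathbf G=(\mathbf Z^\intercal\mathbf Z)^\circ$. Let $\mathbf u=(u_i)=\boldsymbol\psi+\mathbf{Jt}/\sqrt p$ and $\mathbf D=\operatorname{diag}(\mathbf u)$. In matrix form, (3) gives

$$\mathbf S\simeq-2\Big[\mathbf Z^\intercal\mathbf Z+\frac{\mathbf{\Phi J}^\intercal+\mathbf{J\Phi}^\intercal}{\sqrt p}+\frac{\mathbf J(\mathbf M^\intercal\mathbf M-\mathbf\Xi)\mathbf J^\intercal}{p}\Big].$$

Multiplying out $\mathbf{UAU}^\intercal$ therefore yields

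$$\hat{\mathbf K}=\mathbf P\Big[f'\mathbf S+F(\tau)\mathbf I_n+f''\mathbf{uu}^\intercal+\frac{2f''}{p}\mathbf{JTJ}^\intercal\Big]\mathbf P.\tag{5}$$

Define the remainder $\mathbf R$ by

$$\mathbf K=f(\tau)\mathbf 1_n\mathbf 1_n^\intercal+f'\mathbf S+F(\tau)\mathbf I_n+\frac{f''}2\mathbf W+\mathbf R.\tag{6}$$

Its diagonal is zero because $s_{ii}=-\tau$. Squaring $w_{ij}$ gives

$$\mathbf W=\{u_i^2+u_j^2\}_{i,j}+2\mathbf{uu}^\intercal+4(\mathbf H-\mathbf D^2-\mathbf{DG}-\mathbf{GD}),\tag{7}$$

and the first matrix on the right is $\simeq\mathbf 0$.

For $i\ne j$, independence gives $\mathbb EH_{ij}=\operatorname{tr}(\mathbf C_a\mathbf C_b)/p^2$. This differs from $T_{ab}/p$ by a function of $a$ plus a function of $b$. If $\mathbf\Delta$ is the diagonal matrix with $\Delta_{ii}=\operatorname{tr}(\mathbf C_a^2)/p^2$, it follows that

$$\mathbb E\mathbf H+\mathbf\Delta\simeq\mathbf{JTJ}^\intercal/p.\tag{8}$$

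Combining (5)–(8), we obtain

$$\mathbf{PKP}-\hat{\mathbf K}=\mathbf P\Big[\mathbf R+2f''\big(\mathbf H-\mathbb E\mathbf H-\mathbf\Delta-\mathbf D^2-\mathbf{DG}-\mathbf{GD}\big)\Big]\mathbf P.\tag{9}$$

*The bounds.* Lemma 1 gives $\|\mathbf\Delta\|\le C/n$. On $\Omega$ we have $\|\mathbf D\|\le\kappa\varepsilon$ and $\|\mathbf G\|\le2\kappa^2$. With Lemma 3, the matrix multiplying $2f''$ in (9) thus has norm at most $C\varepsilon$, with probability at least $1-Cn^{-2}$.

For $i\ne j$, the definition of $\xi_{ij}$ gives $|s_{ij}|,|w_{ij}|\le2\xi_{ij}$ and $|s_{ij}-w_{ij}|=|\beta_{ij}|\,p^{-1/2}\le\xi_{ij}^2$. On $\Omega$ we have $|s_{ij}|\le2\kappa\varepsilon\le\eta$, so Taylor's formula gives

$$|R_{ij}|\le C|s_{ij}|^3+C|s_{ij}^2-w_{ij}^2|\le C\xi_{ij}^3 .$$

By Lemma 1 with $r=6$, $\mathbb E[\|\mathbf R\|_F^2\,1_\Omega]\le Cn^2\cdot n^{-3}$. By Markov's inequality, $\|\mathbf R\|\,1_\Omega\le C/\sqrt{\delta n}$ with probability at least $1-\delta/2$.

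Hence (9) has norm at most $C\varepsilon+C/\sqrt{\delta n}$ outside an event of probability at most $\delta/2+Cn^{-2}\le\delta$. ∎

## 4. APPLICATION TO GAUSSIAN DATA: THE RATE IS ATTAINED

This section is not needed for Theorem 1. It shows that the rate is optimal over the model, and it settles how the quantifier on $\gamma$ in [1] must be read.

**Proposition 1.** *Let $k=1$, $p=n$, $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $f(x)=x^2$. Then $\|\mathbf{PKP}-\hat{\mathbf K}\|\ge\sqrt{\log n/n}$ with probability tending to one.*

*Proof.* Gaussian concentration gives (1). Here $\mathbf R=\mathbf 0$, $\mathbf T=\mathbf 0$ and $\mathbf u=\boldsymbol\psi$. By (8) and (9), the error equals $4\mathbf{PVP}$, where $\mathbf V=\mathbf H-\mathbf D^2-\mathbf{DG}-\mathbf{GD}$. By (4), Lemma 3 and $\|\mathbb E\mathbf H\|\le1$, we have $\|\mathbf V\|=\mathcal O_{\mathbb P}(1)$.

Let $i$ maximize $|\psi_i|$, and let $\mathbf e_i$ be the corresponding basis vector. Condition on the norms $\|\mathbf z_j\|$, which determine $i$ and all lie in $[\frac12,2]$ with probability tending to one. By rotation invariance, the $g_{ij}$ with $j\ne i$ are then independent and centered. Their variances lie in $[\frac1{16n},\frac{16}n]$ and their fourth moments are at most $C/n^2$. Conditionally, therefore,

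$$\mathbb E\|\mathbf{He}_i\|^2\le \frac Cn,\qquad\mathbb E\|\mathbf{DGe}_i\|^2\le \frac{C\|\boldsymbol\psi\|^2}n,\qquad\mathbb E(\mathbf 1_n^\intercal\mathbf{Ge}_i)^2\le C.$$

By Chebyshev's inequality, $\|\mathbf{Ge}_i\|^2\ge\frac1{20}$, and hence $\|\mathbf{PGe}_i\|\ge\frac15$, with probability tending to one. Moreover $\mathbb E\|\boldsymbol\psi\|^2=2$ unconditionally, $\|\mathbf D^2\|=\mathcal O_{\mathbb P}(\varepsilon^2)$, $\|\mathbf{Pe}_i-\mathbf e_i\|=n^{-1/2}$ and $\mathbf{GDe}_i=\psi_i\mathbf{Ge}_i$. It follows that

$$\|\mathbf{PVP}\|\ge\|\mathbf{PVPe}_i\|\ge|\psi_i|/5-\mathcal O_{\mathbb P}(n^{-1/2}).$$

Cramér's theorem [12, Ch. XVI.7] concerns a standardized sum of $n$ i.i.d. variables whose moment generating function is finite near zero. It states that the upper tail at $x\to\infty$ is asymptotic to the standard Gaussian tail, provided $x=o(n^{1/6})$. Applied to $\sqrt{n/2}\,\psi_j$ at $x=\sqrt{\log n}$, it gives $\mathbb P\{\psi_j>\sqrt2\,\varepsilon\}=n^{-1/2+o(1)}$. The $\psi_j$ are independent, so $|\psi_i|>\sqrt2\,\varepsilon$ with probability tending to one. The claim follows since $4\sqrt2/5>1$. ∎

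**Remark 2.** *In the bound of [1], either the threshold on $n$ or the constant must depend on $\gamma$. Otherwise, letting $\gamma\downarrow0$ would give an error $\mathcal O_{\mathbb P}(n^{-1/2})$, contrary to Proposition 1. Theorem 1 gives both valid readings. The first is in its statement. The second holds for all $n\ge3$ with constant $C_\delta/\sqrt\gamma$, because $\log n\le n^{2\gamma}/\gamma$.*

## 5. CONCLUSION

Under the concentration, growth and smoothness assumptions of [1], the spiked equivalent follows from one scalar moment estimate, one net argument used twice, and the identity (9). Clipping brings the quadratic term directly under the concentration hypothesis, so its dependent entries need no further analysis. The resulting error, of order $\sqrt{\log n/n}$, cannot be improved over this class of models.
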